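# Weakly Convex Optimization with Noisy Weakly Convex Constraints: Optimal $\epsilon^{-4}$ Complexity for Most Thresholds without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods for finding nearly KKT points under nonsmooth weakly convex expectation constraints assume a constraint qualification, and their complexity exceeds the unconstrained rate $O(\epsilon^{-4})$. We remove both drawbacks for most right-hand sides. Suppose the thresholds of the $m$ constraints are uniform in a cube of side $s\le1$ throughout which the starting point is feasible, and that unbiased value and subgradient samples with bounded variance and second moment, respectively, are available. With probability $1-\delta$ over the thresholds and the run, our method returns a feasible point within $O(\epsilon)$ of a point that is exactly feasible, exactly complementary and $\epsilon$-stationary. It uses $O(s^{-3}\epsilon^{-4})$ samples, with a factor polynomial in $m$ and $1/\delta$ and independent of the dimension. A lower bound shows that the exponents of $s$ and $\epsilon$ are both optimal.

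## 1. Introduction

Learning under explicit requirements leads to problems of the form

$$
\min_{x\in\mathcal X} f_0(x)\quad\text{s.t.}\quad f_i(x)\le r_i,\quad i=1,\dots,m. \tag{$P_r$}
$$

Here $\mathcal X\subset\mathbb R^d$ is closed and convex. The $f_i$ are weakly convex, possibly nonsmooth, and accessible only through samples. We call $r=(r_1,\dots,r_m)$ the *thresholds*.

Ma, Lin and Yang (2020) asked which solutions can be guaranteed for this problem, and at what cost. Their quadratically regularized method finds a nearly $\epsilon$-stationary point with $\tilde O(\epsilon^{-6})$ samples under a *uniform Slater's condition*. That condition concerns every nearly feasible point and is hard to check. Without functional constraints, no such condition is needed and $O(\epsilon^{-4})$ samples suffice (Davis and Drusvyatskiy, 2019).

We show that for arbitrary functions in this class, and most thresholds, the constrained problem has both of these properties.

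Our starting point is that an error in the estimated constraint values acts exactly like a change of thresholds. We let this error accumulate, correct it only $O(\log(1/\epsilon))$ times, and hide each correction inside a planned random move of the thresholds. Because $r$ is random, a run steered to end at $r$ is close in distribution to a run that does not know when it will stop. A random iterate of such a run is nearly stationary. A slow upward drift of the thresholds replaces Slater's condition.

### 1.1. Thresholds in Constrained Learning Problems

**Neyman–Pearson classification.** One class loss is minimized, and $r_i$ is the loss tolerated on another class.

**Data-driven constraints.** The training loss is minimized, and $r_i$ limits a fairness, coverage or churn statistic.

In both cases the data determine the functions, while the user picks the thresholds from a range of acceptable values. It is therefore natural to take the worst case over the functions and a typical case over $r$.

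### 1.2. Contributions

Our upper bounds hold under Assumption 1, for thresholds at which the starting point is feasible.

- For thresholds uniform in a cube, Algorithm 1 finds a nearly $\epsilon$-KKT point with $O(\epsilon^{-4})$ samples (Theorem 2). It needs no constraint qualification, smoothness, light tails or sample reuse. Our criterion implies that of Ma et al. up to a constant (Lemma 1).
- For almost every threshold vector, repeated runs eventually succeed at the rate $\tilde O(\epsilon^{-4})$ (Corollary 1). If an exact penalty parameter is known, a cube of side $O(\sqrt\epsilon)$ suffices to get near an $\epsilon$-KKT point with $O(\epsilon^{-4})$ samples (Corollary 2).
- For small $s$ and $\epsilon$, and in high dimension, every randomized algorithm needs $\Omega(s^{-3}\epsilon^{-4})$ samples (Theorem 3).

We make no claim for an individual, adversarially chosen $r$. Our upper and lower bounds do not match in $m$ or $\delta$.

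## 2. Related Work

Ma et al. (2020) and Boob et al. (2023) obtain complexity of order $\epsilon^{-6}$ under constraint qualifications. Yang et al. (2025) reach this order with a single loop. Liu and Xu (2025) use $O(\epsilon^{-4})$ subgradients but $O(\epsilon^{-6})$ constraint values, under a Slater-type condition. Chen et al. (2025) obtain $\tilde O(\epsilon^{-5})$ for nearly $\epsilon$-level KKT points under a regularity condition. Deng et al. (2026) obtain $\tilde O(\epsilon^{-4})$ with a regularity condition and an exact projection onto the feasible set, which samples do not provide. Jia and Grimmer (2022) find Fritz John points of deterministic problems without a qualification. Without constraints, the rate $\epsilon^{-4}$ is optimal (Arjevani et al., 2023; Li and Pan, 2026).

Multipliers exist at global minimizers for almost every right-hand side (Clarke, 1976). Constraint qualifications hold generically for highly smooth or semialgebraic data (Spingarn and Rockafellar, 1979; Bolte et al., 2018). These results give no sample complexity, and generic qualification fails in our class (Example 1). Our model is a form of smoothed analysis (Spielman and Teng, 2004); see also Cortild and Cartis (2026).

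We borrow several tools:

- Bounding multipliers by the variation of a monotone quantity is Struwe's (1988) monotonicity trick. Boob et al. (2025) use rising constraint levels.
- Our value estimator combines recursive estimation (Fang et al., 2018) with sampling along a segment (Cutkosky et al., 2023).
- Absorbing shifts into Gaussian noise (Feldman et al., 2018) and arranging noise dyadically (Dwork et al., 2010) come from differential privacy.
- The lower bound adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023).

The main new step is the comparison in Lemma 3.

## 3. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $\mathcal N_{\mathcal X}$ the normal cone, $\mathbf 1$ the all-ones vector, and $F=(f_1,\dots,f_m)$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential $\partial h(x)$ is that of this convex function, shifted by $-\rho x$.

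**Assumption 1.**

- **A.** Each $f_i$, $i=0,\dots,m$, is finite and $\rho$-weakly convex on an open convex set containing $\mathcal X$, with $\rho>0$.
- **B.** We are given $x_0\in\mathcal X$ with $f_0(x_0)-\inf_{\mathcal X}f_0\le\Delta$.
- **C.** A *sample* at $x\in\mathcal X$ uses fresh randomness and returns $\theta(x)\in\mathbb R^m$ and $\zeta_0(x),\dots,\zeta_m(x)\in\mathbb R^d$ with
$$
\mathbb E\theta(x)=F(x),\quad \mathbb E\|\theta(x)-F(x)\|^2\le M_0^2,\quad \mathbb E\zeta_i(x)\in\partial f_i(x),\quad \mathbb E\|\zeta_i(x)\|^2\le M^2 .
$$

**Assumption 2.** After the functions and sampling laws are fixed, $r$ is drawn uniformly from a cube $b+[0,s]^m$ with $b\ge F(x_0)$. It is then given to the algorithm.

**Definition 1.** A feasible point $z$ of $(P_r)$ is an **$\epsilon$-KKT point** if some $\lambda\ge0$ satisfies $\lambda_i(f_i(z)-r_i)=0$ for all $i$ and

$$
\operatorname{Dist}\Big(0,\ \partial f_0(z)+\sum_{i=1}^m\lambda_i\partial f_i(z)+\mathcal N_{\mathcal X}(z)\Big)\le\epsilon .
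$$

A feasible point $x$ is a **nearly $\epsilon$-KKT point** if there is an $\epsilon$-KKT point $z$ with $\|x-z\|\le\epsilon/\rho$ and $f_0(x)-f_0(z)\le\epsilon^2/\rho$.

With regularization parameter $2\rho$, the stationarity measure of Ma et al. is $\|\hat x-x\|$, where

$$
\hat x=\arg\min_{y\in\mathcal X}\big\{f_0(y)+\rho\|y-x\|^2:\ f_i(y)+\rho\|y-x\|^2\le r_i,\ i=1,\dots,m\big\}.
$$

**Lemma 1.** *Under Assumption 1A, every nearly $\epsilon$-KKT point satisfies $\|\hat x-x\|\le5\epsilon/\rho$.*

The uniform Slater's condition requires, in particular, that each feasible $x$ admit $y\in\mathcal X$ with $f_i(y)+\frac\rho2\|y-x\|^2<r_i$ for all $i$. Random thresholds do not restore it.

**Example 1** (after Grinberg, 1985). Form a Cantor set in $[0,1]$ by repeatedly removing middle fifths. Let $\phi(0)=0$. Let $\phi'$ be a symmetric tent of area $\frac67 8^{-k}$ on each gap of generation $k\ge1$, and zero elsewhere. The slopes are $O((25/32)^k)$, so $\phi'$ is Lipschitz. At the Cantor point with binary address $(a_k)$, we have $\phi'=0$ and $\phi=\sum_k a_k8^{-k}$.

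Put $f_1(x)=\phi(x_1)+2\phi(x_2)+4\phi(x_3)$ on $[0,1]^3$. By octal expansion, every $r\in[0,1]$ equals $f_1(x)$ at some critical point $x$. Weak convexity gives $f_1(y)+\frac\rho2\|y-x\|^2\ge r$ for all $y$. Thus the uniform Slater's condition fails at *every* $r\in[0,1]$.

All remaining proofs are in the appendix.

## 4. Regularized Method with Moving Thresholds

Let $0<\epsilon\le\min\{M,\sqrt{\rho\Delta}\}$ and $\delta\in(0,1)$. The penalty parameter, step radius, target decrease and drift are

$$
\Lambda=\Big\lceil\frac{400\,m\Delta}{\delta^2s}\Big\rceil,\qquad R=\frac{\epsilon}{4\rho\Lambda},\qquad \gamma=\rho\Lambda R^2=\frac{\epsilon^2}{16\rho\Lambda},\qquad \kappa=\frac\gamma\Lambda. \tag{1}
$$

Let $T=2^J$ be the smallest power of two with $T\ge48\Delta/(\delta\gamma)$. Then $T\ge2\Lambda$ and $\gamma\le\Delta$. The noise levels and batch sizes are

$$
\omega=\frac{\delta\gamma}{500\Lambda\sqrt{2\ln(2m)}},\qquad \eta=\frac{\delta\omega}{60},\qquad K=\Big\lceil\frac{mM^2R^2}{\eta^2}\Big\rceil,\qquad B_j=1+\Big\lfloor\frac{M_0^2}{2^j\eta^2}\Big\rfloor. \tag{2}
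$$

For $x\in\mathcal X$ and $p\in\mathbb R^m$, let $\mathcal X_x=\{y\in\mathcal X:\|y-x\|\le R\}$ and define

$$
\Phi(x;p)=f_0(x)+\Lambda\max\{0,\ f_1(x)-p_1,\dots,f_m(x)-p_m\},
$$

$$
\psi(x;p)=\min_{y\in\mathcal X_x}\big\{\Phi(y;p)+2\rho\Lambda\|y-x\|^2\big\}, \tag{3}
$$

$$
\Gamma(x;p)=\Phi(x;p-\kappa\mathbf 1)-\psi(x;p)\ \ge0 .
$$

The objective in (3) is $2\rho\Lambda$-strongly convex, and its quadratic term is at most $2\gamma$ on $\mathcal X_x$. Both $\Phi$ and $\psi$ are $\Lambda$-Lipschitz in $p$ for $\|\cdot\|_\infty$, so $\Gamma$ is $2\Lambda$-Lipschitz. The quantity $\Gamma$ certifies both stationarity and feasibility.

**Lemma 2.** *Under Assumption 1A, suppose $\Gamma(x;p)<\gamma$, and let $z$ solve (3).*

*(a) We have $\|z-x\|<R$ and $\operatorname{Dist}(0,\partial\Phi(z;p)+\mathcal N_{\mathcal X}(z))\le\epsilon$. If $z$ is feasible for $(P_p)$, it is an $\epsilon$-KKT point with $\|\lambda\|_1\le\Lambda$.*

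*(b) Both $x$ and $z$ are feasible for $(P_p)$.*

Subproblem (3) can be written using only $c=F(x)-p$ and the differences $F(y)-F(x)$. To estimate a difference, draw $U$ uniformly from $[0,1]$ and set

$$
\widehat D(x,y)=\big(\zeta_i(x+U(y-x))^\top(y-x)\big)_{i=1}^m .
$$

The function $u\mapsto f_i(x+u(y-x))$ is absolutely continuous. Wherever it is differentiable, its derivative equals $g^\top(y-x)$ for every subgradient $g$ of $f_i$ at that point. Hence, for $y\in\mathcal X_x$,

$$
\mathbb E\widehat D(x,y)=F(y)-F(x),\qquad \mathbb E\|\widehat D(x,y)\|^2\le mM^2R^2. \tag{4}
$$

**Definition 2.** An **oracle for (3)** is a procedure $\mathcal A$ that takes $x\in\mathcal X$ and $c\in\mathbb R^m$, uses fresh randomness, and returns $x^+\in\mathcal X_x$ such that $\mathbb E\,\Phi(x^+;p)\le\psi(x;p)+6\Lambda\eta$ for $p=F(x)-c$.

> **Algorithm 1. Regularized method with moving thresholds**
>
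> 1. **Input:** $r$, $x_0$, the parameters above, and an oracle $\mathcal A$ for (3).
> 2. Draw $N$ uniformly from $\{T/2,\dots,T-1\}$. Set $t_j=2^j\lfloor N/2^j\rfloor$ for $j=0,\dots,J$.
> 3. For $0\le t\le N$ and $0\le j\le J$ with $2^j\mid t$, draw independent Gaussian vectors $W_{t,j}$ with mean zero and covariance $\omega^22^{3j/2}I_m$. Set $w_t=\sum_jW_{t,j}$.
> 4. Set the planned thresholds $r^t=r-(N-t)\kappa\mathbf 1-\sum_{k=t+1}^Nw_k$.
> 5. **For** $t=0,\dots,N-\Lambda-1$:
>    - *Refresh.* For each $j$ with $t_j=t$, in decreasing order, reset $u_t$ to the mean of $B_j$ samples of $\theta(x_t)$.
>    - *Step.* Set $x_{t+1}=\mathcal A(x_t,\,u_t-r^t)$.
>    - *Track.* Set $u_{t+1}=u_t+\overline D_t$, where $\overline D_t$ is the mean of $K$ fresh copies of $\widehat D(x_t,x_{t+1})$.
> 6. **Output:** $x_{N-\Lambda}$.

Since $t_J=0$, the estimate $u_0$ is initialized. For the analysis, we continue the loop through the refreshes at time $t_0=N$. These last $\Lambda$ steps serve only to prove that a KKT point lies near the output. Omitting them saves the largest batches.

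After the refreshes at time $t$, define the error $e_t=F(x_t)-u_t$ and the *effective thresholds* $p_t=r^t+e_t$. Then

$$
x_{t+1}=\mathcal A(x_t,F(x_t)-p_t),\qquad r=p_N-e_N. \tag{5}
$$

By (4), the tracking error $\xi_t=F(x_{t+1})-F(x_t)-\overline D_t$ has conditional mean zero and conditional second moment at most $\eta^2$.

We compare this run with a *reference run*. It takes the same steps $x_{t+1}=\mathcal A(x_t,F(x_t)-p_t)$ and updates $u_t$ and $e_t$ in the same way, but its effective thresholds are

$$
p_0=q+w_0,\qquad p_{t+1}=p_t+\kappa\mathbf 1+\xi_t+w_{t+1}. \tag{6}
$$

Here $q$ is uniform on the cube and independent of $N$ and the $W_{t,j}$. In the reference run, $(x_t,p_t)$ extends to all $t\le T$ and is independent of $N$.

**Lemma 3.** *Under Assumptions 1 and 2, the laws of $(N,(x_t,p_t,e_t)_{t\le N})$ in the two runs have total variation distance at most*

$$
\frac ms\big(T\kappa+2\omega T^{3/4}\big)+\frac\delta4 .
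$$

For either run, put $\Gamma_t=\Gamma(x_t;p_t)$, $\nu_t=p_{t+1}-p_t-\kappa\mathbf 1$, and

$$
Z=\Gamma_{N-\Lambda}+\Gamma_N+2\Lambda\|e_N\|_\infty+\frac1\Lambda\sum_{t=N-\Lambda}^{N-1}\big(\Gamma_t+\Lambda\|\nu_t\|_\infty\big).
$$

**Lemma 4.** *Under Assumptions 1 and 2, the reference run satisfies $\mathbb P(Z\ge\gamma)\le\delta/2$.*

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns a nearly $\epsilon$-KKT point of $(P_r)$ with probability at least $1-\delta$ over $r$ and the run. The associated multipliers satisfy $\|\lambda\|_1\le\Lambda$.*

**Remark 1.** By Markov's inequality, the run succeeds with probability at least $1-\sqrt\delta$ for all but a $\sqrt\delta$ fraction of the cube. The proof uses only two properties of the law of $r$: that $r\ge F(x_0)$, and that a shift by $h$ changes the law by at most $\|h\|_1/s$ in total variation.

### 4.1. Oracle for the Stochastic Subproblem

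Let $\mathcal L=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\Lambda\}$. We solve (3) by the stochastic saddle-point method of Nemirovski et al. (2009). The choice of initial multiplier makes the error independent of $\|c\|$.

> **Algorithm 2. Primal-dual subgradient method for (3)**
>
> 1. **Input:** $x,c$. Set $y^1=x$ and choose $\lambda^1\in\arg\max_{\lambda\in\mathcal L}c^\top\lambda$.
> 2. Set $\alpha=R/(3\Lambda M\sqrt K)$ and $\beta=\Lambda/(MR\sqrt{mK})$.
> 3. **For** $k=1,\dots,K$, using two fresh samples:
>    - $g^k=\zeta_0(y^k)+\sum_i\lambda^k_i\zeta_i(y^k)+4\rho\Lambda(y^k-x)$;
>    - $y^{k+1}=\operatorname{Proj}_{\mathcal X_x}(y^k-\alpha g^k)$;
>    - $\lambda^{k+1}=\operatorname{Proj}_{\mathcal L}\big(\lambda^k+\beta(c+\widehat D(x,y^k))\big)$.
> 4. **Output:** $x^+=\frac1K\sum_{k=1}^Ky^k$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 is an oracle for (3). Under Assumptions 1 and 2, for $0<\epsilon\le\min\{M,\sqrt{\rho\Delta}\}$, Algorithm 1 with this oracle finds a nearly $\epsilon$-KKT point with probability at least $1-\delta$ over $r$ and the run. It uses at most*

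$$
C\,\frac{(m\rho\Delta M^2+\rho^2M_0^2)\ln(2m)}{\delta^5\,\epsilon^4}\Big(1+\frac{m\Delta}{\delta^2s}\Big)^3
$$

*samples, where $C$ is an absolute constant.*

**Corollary 1.** *Under Assumption 1, run this method for $k=1,2,\dots$ with $s=1$, $\epsilon_k=2^{-k}\min\{M,\sqrt{\rho\Delta}\}$ and $\delta_k=(k+1)^{-2}$. For Lebesgue-almost every $r\ge F(x_0)$, almost surely, the $k$-th output is a nearly $\epsilon_k$-KKT point for all large $k$. The first $k$ runs use $\tilde O(\epsilon_k^{-4})$ samples.*

The factor $s^{-3}$ pays for the missing constraint qualification. A much smaller cube is enough to deal with the noise alone.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and fix an integer $\Lambda\ge1$. Suppose that, for every $r$ in the cube, each $y\in\mathcal X$ with $\operatorname{Dist}(0,\partial\Phi(y;r)+\mathcal N_{\mathcal X}(y))\le\epsilon$ is feasible. Run Algorithm 1 with this $\Lambda$ and $\kappa=0$, and continue to $x_N$. If*

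$$
s\ge 8m\omega T^{3/4}/\delta=O(\sqrt\epsilon),
$$

*then with probability at least $1-\delta$, the point $x_N$ is within $\epsilon/\rho$ of an $\epsilon$-KKT point. The number of samples is $O(\epsilon^{-4})$, independently of $s$.*

### 4.2. Lower Complexity Bound

**Theorem 3.** *Fix $m\ge1$ and $\rho,\Delta,M,M_0>0$ with $\rho\Delta\le M^2$. Let $0<\delta\le1/4$ and $0<s\le\Delta/4$, and let $\epsilon$ be sufficiently small in terms of these parameters. Suppose a randomized algorithm uses at most $Q$ samples and returns a nearly $\epsilon$-KKT point with probability at least $1-\delta$ on every instance, of any dimension, satisfying Assumptions 1 and 2. Then*

$$
Q\ge10^{-10}\,\frac{\rho\Delta M^2}{\epsilon^4}\Big(\frac{m\Delta}{8\delta s}\Big)^3 .
$$

In this range, with the other parameters fixed, the dimension-free complexity is therefore $\Theta(s^{-3}\epsilon^{-4})$.

## 5. Conclusion

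From a feasible start, and for most thresholds, noisy weakly convex constraints require no constraint qualification and leave the exponent $4$ of unconstrained optimization unchanged. The cost of restricting the thresholds to a cube of side $s$ is cubic in $1/s$. The optimal dependence on $m$ and $\delta$ remains open: our upper bound has $m^4\ln(2m)\,\delta^{-11}$, and our lower bound has $m^3\delta^{-3}$.

## A. Appendix

### A.1. Proof of Lemma 1

Take $z$ and $\lambda$ from Definition 1. Put $a=\epsilon/\rho$, $D=\|\hat x-x\|$ and $\ell=1+\|\lambda\|_1$. The function $L=f_0+\lambda^\top(F-r)$ is $\ell\rho$-weakly convex, and $L(z)=f_0(z)$. Since $\|\hat x-z\|\le D+a$, the KKT condition gives

$$
L(\hat x)\ge f_0(z)-\epsilon(D+a)-\tfrac{\ell\rho}2(D+a)^2 .
$$

The point $x$ is feasible for the problem defining $\hat x$, so $f_0(\hat x)\le f_0(x)-\rho D^2$. Together with the constraints of that problem, this gives $L(\hat x)\le f_0(x)-\ell\rho D^2$. Hence

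$$
\ell\big(D^2-\tfrac12(D+a)^2\big)\le a^2+a(D+a).
$$

The right side is nonnegative, so the inequality remains true with $\ell$ replaced by $1$. It then reads $(D-5a)(D+a)\le0$. ∎

### A.2. Proof of Lemma 2

(a) Strong convexity gives

$$
\rho\Lambda\|x-z\|^2\le\Phi(x;p)-\psi(x;p)\le\Gamma(x;p)<\rho\Lambda R^2.
$$

The ball constraint is therefore inactive, and $4\rho\Lambda(x-z)\in\partial\Phi(z;p)+\mathcal N_{\mathcal X}(z)$. This vector has norm at most $\epsilon$.

If $z$ is feasible, the maximum in $\Phi(z;p)$ is zero. The sum and maximum rules for subdifferentials then give multipliers $\lambda\in\mathcal L$ supported on $\{i:f_i(z)=p_i\}$.

(b) Put $g=\max_i(f_i-p_i)$. If $g(x)>0$, then

$$
\Phi(x;p-\kappa\mathbf 1)=\Phi(x;p)+\Lambda\kappa\ge\psi(x;p)+\gamma,
$$

which contradicts $\Gamma(x;p)<\gamma$.

If $g(z)>0$, the objective of (3) agrees near $z$ with the convex function $G(y)=f_0(y)+\Lambda g(y)+2\rho\Lambda\|y-x\|^2$. Thus $z$ minimizes $G$ on $\mathcal X_x$, and

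$$
\Phi(x;p-\kappa\mathbf 1)\ge G(x)+\Lambda\kappa\ge G(z)+\gamma=\psi(x;p)+\gamma .
$$

This is the same contradiction. ∎

### A.3. Proof of Lemma 3

*Step 1: making the initial thresholds independent.* Put $h=N\kappa\mathbf 1+\sum_{k=0}^Nw_k$ and $q=r-h$. Then

$$
r^t=q+t\kappa\mathbf 1+\sum_{k=0}^tw_k. \tag{7}
$$

Given $(N,W)$, the vector $q$ is uniform on the cube shifted by $-h$. Replacing it by an independent uniform point of the original cube changes the law of $(q,N,W)$ by at most $\mathbb E\|h\|_1/s$ in total variation. The same bound holds for the run generated from (7).

Given $N$, each coordinate of $\sum_{k\le N}w_k$ has variance at most

$$
\sum_{j=0}^J\frac T{2^j}\,\omega^22^{3j/2}\le4\omega^2T^{3/2}.
$$

Hence $\mathbb E\|h\|_1\le m(T\kappa+2\omega T^{3/4})$. After this replacement, each $W_{t,j}$ is independent of everything that precedes its use.

*Step 2: hiding the refreshes.* Fix $N$. Start from the state $(x,p,e)=(x_0,q,0)$. The modified run consists of the following moves at each time $t$.

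1. Go through the $j\le J$ with $2^j\mid t$ in decreasing order. If $t\ne t_j$, add $W_{t,j}$ to $p$. If $t=t_j$, first draw the error $e'$ of the new batch mean. Then add $e'-e+W_{t,j}$ to $p$, and replace $e$ by $e'$.
2. Record the state as $(x_t,p_t,e_t)$.
3. If $t<N$, replace $x$ by $\mathcal A(x,F(x)-p)$, add $\xi_t$ to $e$, and add $\kappa\mathbf 1+\xi_t$ to $p$.

These moves keep $p_t-e_t$ equal to (7). The reference run makes the same moves, except that it omits $e'-e$ from the update of $p$.

Two Gaussians with covariance $\sigma^2I$ whose means differ by $v$ are at total variation distance at most $\|v\|/(2\sigma)$. Couple the runs maximally at each refresh, given their common past and $e'$, and identically at all other moves. The probability that they first separate at refresh $j$ is at most

$$
\frac{\mathbb E\|e'-e\|}{2\omega2^{3j/4}},
$$

where the expectation is taken in the reference run.

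By (2), $\mathbb E\|e'\|\le2^{j/2}\eta$. For $j=J$ we have $e=0$. For $j<J$, the error $e$ is that of refresh $j+1$ plus $t_j-t_{j+1}\le2^j$ martingale differences $\xi_t$. Thus $\mathbb E\|e\|\le(\sqrt2+1)2^{j/2}\eta$, and $\mathbb E\|e'-e\|\le4\cdot2^{j/2}\eta$.

Since $\sum_{j\ge0}2^{-j/4}<6.5$, the runs separate with probability at most $13\eta/\omega\le\delta/4$. Adding the two steps proves the lemma. ∎

### A.4. Proof of Lemma 4

Put $A=\delta\gamma/500=\Lambda\omega\sqrt{2\ln(2m)}$, so that $\Lambda\eta\le A/60$. A standard Gaussian vector in $\mathbb R^m$ has expected maximum norm at most $\sqrt{2\ln(2m)}$. Therefore

$$
\Lambda\sum_{t=0}^T\mathbb E\|w_t\|_\infty\le A\sum_{j=0}^J\Big(\frac T{2^j}+1\Big)2^{3j/4}\le13AT. \tag{8}
$$

In the reference run, $\nu_t=\xi_t+w_{t+1}$ by (6). Hence $\Lambda\sum_{t<T}\mathbb E\|\nu_t\|_\infty\le14AT$.

Let $V_t=\Phi(x_t;p_t-\kappa\mathbf 1)=\Gamma_t+\psi(x_t;p_t)$. Since $V_{t+1}=\Phi(x_{t+1};p_t+\nu_t)$, Definition 2 yields

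$$
\mathbb EV_{t+1}\le\mathbb EV_t-\mathbb E\Gamma_t+7\Lambda\eta+\Lambda\mathbb E\|w_{t+1}\|_\infty .
$$

Because $q\ge F(x_0)$, we have $V_0\le f_0(x_0)+\gamma+\Lambda\|w_0\|_\infty$. Also $V_T\ge f_0(x_0)-\Delta$. Summing and using (8) gives

$$
\sum_{t<T}\mathbb E\Gamma_t\le2\Delta+14AT .
$$

The index $N$ is uniform on $T/2$ values and independent of $(x_t,p_t)_{t\le T}$. The refresh at $t_0=N$ gives $\mathbb E\|e_N\|\le\eta$. Consequently

$$
\mathbb EZ\le\frac2T\big(3(2\Delta+14AT)+14AT\big)+2\Lambda\eta\le\frac{12\Delta}T+113A\le\frac{\delta\gamma}2 .
$$

As $Z\ge0$, Markov's inequality completes the proof. ∎

### A.5. Proof of Theorem 1

We have $T<96\Delta/(\delta\gamma)$ and $2\omega\le\kappa/250$. By (1),

$$
\frac ms\big(T\kappa+2\omega T^{3/4}\big)\le\frac{100\,m\Delta}{\delta\Lambda s}\le\frac\delta4 .
$$

The variable $Z$ is a function of $(N,(x_t,p_t,e_t)_{t\le N})$. Lemmas 3 and 4 therefore show that $Z<\gamma$ in the actual run with probability at least $1-\delta$. We verify Definition 1 on this event.

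*A nearby KKT point.* By (5),

$$
\Gamma(x_N;r)\le\Gamma_N+2\Lambda\|e_N\|_\infty<\gamma.
$$

By Lemma 2, the solution $z$ of (3) at $(x_N,r)$ is an $\epsilon$-KKT point of $(P_r)$ with $\|\lambda\|_1\le\Lambda$. Every step has length at most $R$, so $\|x_{N-\Lambda}-z\|\le(\Lambda+1)R\le\epsilon/\rho$.

*Feasibility of the output.* Since $\Gamma_{N-\Lambda}<\gamma$, Lemma 2 gives $F(x_{N-\Lambda})\le p_{N-\Lambda}$. Using $\Lambda\kappa=\gamma$, we also have

$$
r-p_{N-\Lambda}=\gamma\mathbf 1+\sum_{t=N-\Lambda}^{N-1}\nu_t-e_N\ge(\gamma-Z)\mathbf 1\ge0 .
$$

*The objective value.* Define $V_t$ as in A.4. Taking $y=x_{t+1}$ in (3) gives

$$
V_t\le\Gamma_t+\Phi(x_{t+1};p_t)+2\gamma\le V_{t+1}+\Gamma_t+\Lambda\|\nu_t\|_\infty+2\gamma .
$$

Summing over the last $\Lambda$ steps gives $f_0(x_{N-\Lambda})\le V_{N-\Lambda}\le V_N+3\Lambda\gamma$. Since $z$ is feasible,

$$
V_N\le\Gamma_N+\Lambda\|e_N\|_\infty+\psi(x_N;r)\le f_0(z)+3\gamma .
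$$

Thus $f_0(x_{N-\Lambda})-f_0(z)\le6\Lambda\gamma\le\epsilon^2/\rho$. ∎

### A.6. Proof of Theorem 2

Let $p=F(x)-c$, let $z$ solve (3), and define

$$
L(y,\lambda)=f_0(y)+2\rho\Lambda\|y-x\|^2+\lambda^\top\big(c+F(y)-F(x)\big).
$$

For $\lambda\in\mathcal L$ this is convex in $y$. Its maximum over $\mathcal L$ is the objective of (3).

*Primal steps.* The vector $g^k$ is an unbiased subgradient of $L(\cdot,\lambda^k)$ at $y^k$. Its root mean square is at most $(1+\Lambda)M+\epsilon\le3\Lambda M$. The projected subgradient inequality gives

$$
\mathbb E\sum_k\big[L(y^k,\lambda^k)-L(z,\lambda^k)\big]\le\frac{R^2}{2\alpha}+\frac{\alpha K(3\Lambda M)^2}2=3\Lambda MR\sqrt K. \tag{9}
$$

*Dual steps.* Write $\widehat D_k=\widehat D(x,y^k)$. For every $\lambda\in\mathcal L$, the projection satisfies

$$
2\beta(c+\widehat D_k)^\top(\lambda-\lambda^{k+1})\le\|\lambda-\lambda^k\|^2-\|\lambda-\lambda^{k+1}\|^2-\|\lambda^{k+1}-\lambda^k\|^2 .
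$$

We also have

$$
\widehat D_k^\top(\lambda^{k+1}-\lambda^k)\le\frac\beta2\|\widehat D_k\|^2+\frac1{2\beta}\|\lambda^{k+1}-\lambda^k\|^2.
$$

The choice of $\lambda^1$ ensures $c^\top(\lambda^{K+1}-\lambda^1)\le0$, and $\|\lambda-\lambda^1\|^2\le2\Lambda^2$. Summing gives

$$
\sum_k(c+\widehat D_k)^\top(\lambda-\lambda^k)\le\frac{\Lambda^2}\beta+\frac\beta2\sum_k\|\widehat D_k\|^2 .
$$

The errors $E_k=F(y^k)-F(x)-\widehat D_k$ are martingale differences. By (4), $\mathbb E\sum_kE_k^\top\lambda^k=0$ and $\mathbb E\max_{\lambda\in\mathcal L}\lambda^\top\sum_kE_k\le\Lambda MR\sqrt{mK}$. Therefore

$$
\mathbb E\max_{\lambda\in\mathcal L}\sum_k\big[L(y^k,\lambda)-L(y^k,\lambda^k)\big]\le\tfrac52\Lambda MR\sqrt{mK}. \tag{10}
$$

Add (9) and (10) and divide by $K$. Convexity and $L(z,\lambda^k)\le\psi(x;p)$ give

$$
\mathbb E\,\Phi(x^+;p)\le\psi(x;p)+6\Lambda MR\sqrt{m/K}\le\psi(x;p)+6\Lambda\eta .
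$$

So Algorithm 2 is an oracle, and Theorem 1 applies.

*Sample count.* Stepping and tracking use $3K$ samples per iteration. Refresh $j$ is executed only if $N-t_j>\Lambda$, which forces $2^j>\Lambda$. The total is thus at most

$$
3KT+J+1+\frac{2M_0^2}{\Lambda\eta^2}.
$$

By (1) and (2),

$$
T=O\Big(\frac{\rho\Delta\Lambda}{\delta\epsilon^2}\Big),\qquad K=O\Big(\frac{mM^2\Lambda^2\ln(2m)}{\delta^4\epsilon^2}\Big),\qquad \frac1{\Lambda\eta^2}=O\Big(\frac{\rho^2\Lambda^3\ln(2m)}{\delta^4\epsilon^4}\Big).
$$

Substituting $\Lambda$ proves the bound. ∎

### A.7. Proofs of Corollaries 1 and 2

*Corollary 1.* The orthant $\{r\ge F(x_0)\}$ is a countable union of unit cubes, and the algorithm does not use the corner $b$. For $r$ uniform in one such cube, run $k$ fails with probability at most $\delta_k$. Since $\sum_k\delta_k<\infty$, the Borel–Cantelli lemma and Fubini's theorem give the first claim. By Theorem 2, run $k$ costs $O(k^{22}\epsilon_k^{-4})$, and the first $k$ runs have the same order of cost. ∎

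*Corollary 2.* The proofs of Lemmas 2(a), 3 and 4, and of the oracle property, hold for every integer $\Lambda\ge1$ and every $\kappa\in[0,\gamma/\Lambda]$. With $\kappa=0$, the condition on $s$ makes the bound in Lemma 3 at most $\delta/2$. Thus $\Gamma(x_N;r)\le Z<\gamma$ with probability at least $1-\delta$.

On this event, the point $z$ of Lemma 2(a) is feasible by hypothesis. It is therefore an $\epsilon$-KKT point within $R\le\epsilon/\rho$ of $x_N$. The cost is at most $3KT+\sum_jB_j=O(\epsilon^{-4})$. Finally, $\omega=O(\epsilon^2)$ and $T=O(\epsilon^{-2})$ give $\omega T^{3/4}=O(\sqrt\epsilon)$. ∎

### A.8. Proof of Theorem 3

Set

$$
\Lambda_*=\frac{m\Delta}{8\delta s}\ge2,\qquad a=\frac{200\epsilon}{\rho\Lambda_*},\qquad n=\Big\lfloor\frac{\rho\Delta\Lambda_*}{8000\epsilon^2}\Big\rfloor,\qquad \mu=\frac{5000\epsilon^2}{M^2\Lambda_*^2}.
$$

Take $\epsilon$ small enough that $n\ge1$, $\mu\le1$ and $\epsilon\le M/2$. We show that any algorithm with $Q\le n/(16\mu)$ fails with probability greater than $\delta$ on some instance. This suffices, because $n/(16\mu)\ge10^{-10}\rho\Delta M^2\Lambda_*^3/\epsilon^4$.

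*A hidden chain.* Let $Y=\{w\in[0,1]^d:\|w\|_1\le10n\}$. Let $\pi_1,\dots,\pi_n$ be uniformly random distinct indices. With $\chi(u)=\max\{2u-1,0\}^2$ and the convention $w_{\pi_0}=1$, define

$$
h=\sum_{k=1}^nh_k,\qquad h_k(w)=-\chi(w_{\pi_{k-1}})\,w_{\pi_k}.
$$

On $Y$ we have $-1\le h_k\le0$ and $\|\nabla h_k\|\le5$. The gradient of $h$ has at most $n$ nonzero entries there, all in $[-5,0]$. On $(-0.1,1.1)^d$, the Hessian exists almost everywhere and has absolute row sums below $20$. Hence $\nabla h$ is $20$-Lipschitz on that set.

Suppose $w\in Y$, and $k$ is the first index with $w_{\pi_k}<1$. The $\pi_k$-th partial derivative of $h$ is at most $-1$. Let $v$ be the $\pi_k$-th unit vector minus $w/(10n)$. This is a feasible direction with $\|v\|\le2$ and $\nabla h(w)^\top v\le-1/2$. Therefore

$$
\operatorname{Dist}\big(0,\nabla h(w)+\mathcal N_Y(w)\big)\ge\tfrac14\quad\text{unless }w_{\pi_1}=\dots=w_{\pi_n}=1. \tag{11}
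$$

*The instance.* Let $\mathcal X=aY\times[-\Delta/M,0]$, $x_0=0$ and $b=0$. Define

$$
H(y)=10\epsilon a\,h(y/a),\qquad f_0(y,\tau)=M\tau,\qquad f_i(y,\tau)=\frac{H(y)-M\tau}{\Lambda_*},\quad i=1,\dots,m .
$$

Then $-\Delta/4\le H\le0$ on $aY$, and $F(x_0)=0$. Assumptions 1A and 1B hold.

For a query with $w=y/a$, let $k(w)=1+\max\{k\ge0:w_{\pi_k}>1/2\}$. All terms of $h$ with index above $k(w)$ have zero value and gradient at $w$. A sample tosses a coin $B\in\{0,1\}$ with mean $\mu$. It returns the values and gradients obtained by replacing $h$ with

$$
\sum_{k<k(w)}h_k+\frac B\mu\,h_{k(w)},\qquad h_{n+1}:=0, \tag{12}
$$

where $k(w)$ is held fixed in differentiating. These samples are unbiased. For $i\ge1$,

$$
\mathbb E\|\zeta_i\|^2\le\frac{2500\epsilon^2n+M^2+2500\epsilon^2/\mu}{\Lambda_*^2}\le\Big(\frac5{32}+\frac14+\frac12\Big)M^2\le M^2 .
$$

The variance of $\theta$ is at most $m(10\epsilon a)^2/(\mu\Lambda_*^2)=O(\epsilon^2)$. So Assumption 1C holds for small $\epsilon$.

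*The KKT points.* The event $\mathcal E=\{\min_ir_i\le4\delta s/m\}$ has probability at least $1-e^{-4\delta}\ge2\delta$. On $\mathcal E$, every feasible point satisfies

$$
M\tau\ge H(y)-\Lambda_*\min_ir_i\ge-3\Delta/4.
$$

The lower bound on $\tau$ is thus inactive. At an $\epsilon$-KKT point, the $\tau$-component of the KKT condition gives $\|\lambda\|_1/\Lambda_*\ge1-\epsilon/M\ge1/2$.

If some $y_{\pi_k}<a$, then (11) makes the $y$-component of the residual at least $\frac12\cdot10\epsilon\cdot\frac14>\epsilon$ in norm. Hence, on $\mathcal E$, every $\epsilon$-KKT point has $y_{\pi_k}=a$ for all $k$.

*What the algorithm can learn.* Fix $r$, and treat the output, which we may assume lies in $\mathcal X$, as query $Q+1$. Let $c_i$ be the number of coins equal to $1$ among the first $i$ samples, capped at $n$. Consider a simulated run in which query $i$ is answered by (12), with the maximum defining $k(w)$ restricted to $k\le c_{i-1}$.

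Given the coins and the algorithm's own randomness, query $i$ of the simulated run depends only on $\pi_1,\dots,\pi_{c_{i-1}}$. Each $w\in Y$ has at most $20n$ coordinates above $1/2$. So the probability that some query $i$ has $w_{\pi_k}>1/2$ for some $k>c_{i-1}$ is at most $20n^2(Q+1)/(d-n)$. Choose $d$ so that this is at most $1/8$. Outside this event, the simulated and actual runs coincide.

By Markov's inequality, $c_Q\le n/2$ with probability at least $7/8$. Thus, with probability at least $3/4$, the output has $y_{\pi_k}\le a/2$ for at least $n/2$ indices $k$. On $\mathcal E$, its distance from every $\epsilon$-KKT point is then at least $a\sqrt{n/8}$. This quantity has a positive limit as $\epsilon\to0$, so it exceeds $\epsilon/\rho$ for small $\epsilon$.

The failure probability, averaged over $\pi$, is therefore at least $\frac34\cdot2\delta>\delta$. Some fixed $\pi$ gives the required instance. ∎
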